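# ACTIVE LEARNING OF OPTIMAL CONTROL POLICIES AT SECOND-ORDER RATES ON NONSMOOTH SWITCHING SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many expert solves are needed to learn the optimal feedback of a control problem with finitely many input levels in $n$ state dimensions. Recent work bounds the cost-sensitive loss after $N$ queries by $N^{-2/(n-1)}$, up to logarithms, for a learner that is given a tube around each switching surface, and leaves optimality over control problems open. We show that when the action values returned by the expert are semiconcave and satisfy a margin condition, the minimax rate is $N^{-4/(n-1)}$. The surfaces may have corners and junctions, and the learner is told nothing about them. More generally, for semiconcavity of order $\beta\in[1,2]$ the minimax rates are $N^{-2\beta/(n-1)}$ with active queries and $N^{-2\beta/(n-1+\beta)}$ with uniform ones. There are no logarithmic factors, and both lower bounds hold for a known affine system with an unknown state penalty. For piecewise regular problems with $\beta>1$, the same learner attains the local minimax loss up to a factor depending only on $n$. The optimal query density is then proportional to $g^{-(n-1)/(n-1+2\beta)}$, a decreasing function of the cost slope $g$.

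## 1 INTRODUCTION

A feedback law that is too expensive to compute online can be learned offline from an optimiser, at the price of one solve per state. Over a finite input grid the law is a classifier, and its errors concentrate near the surfaces where the optimal input changes. Anonymous (2026, Theorem 3) treats these surfaces as Lipschitz graphs in known disjoint tubes. Bisection in the tubes gives a loss of order $(\log N/N)^{2/(n-1)}$, uniform sampling cannot beat $N^{-2/n}$, and the bisection bound is smallest for a query density proportional to $g^{(n-1)/(n+1)}$. That work claims rate-optimality for boundary fragments and explicitly not for control problems.

Control problems have more structure. An action value is a minimum of trajectory costs, so under standard conditions it is semiconcave: all its kinks point the same way. This does not make the switching set smooth. For example, the action values $y+f_2(z)$ and $f_1(z)$, with $f_1,f_2$ concave, switch on the graph of $f_1-f_2$, which can have a dense set of corners. We show that such a policy can nevertheless be learned as fast as one with twice differentiable surfaces.

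| | uniform states | active queries | query density |
|---|---|---|---|
| Anonymous (2026) | $\gtrsim N^{-2/n}$ | $\lesssim(\log N/N)^{2/(n-1)}$ | $g^{(n-1)/(n+1)}$, minimises an upper bound |
| here, Lipschitz values | $\asymp N^{-2/n}$ | $\asymp N^{-2/(n-1)}$ | |
| here, semiconcave values | $\asymp N^{-4/(n+1)}$ | $\asymp N^{-4/(n-1)}$ | $g^{-(n-1)/(n+3)}$, locally minimax |

- **Rates** (Section 4). We prove matching upper and lower bounds for both kinds of sampling, with lower bounds realised by control problems. The tubes and the knowledge of the policy outside them are replaced by a regularity assumption on the action values and a margin condition.
- **Allocation** (Section 4). We determine how the local minimax loss depends on the slopes, with a lower bound valid for every learner.
- **Method** (Section 3). One batch learner attains the active bounds without knowing the surfaces or their slopes. It places one query in each of a family of convex regions on which the value function is nearly affine.

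## 2 PROBLEM STATEMENT

**Control problem.** Let $\mathcal X=[0,1]^n$ with $n\ge2$, let $d=n-1$, and let $\mathcal A$ be a uniform grid of $M\ge2$ inputs in $[-u_{\max},u_{\max}]$. Let $\Phi(\cdot,u):\mathcal X\to\mathcal X$ be one integration step of length $h$ of a control-affine system. For a discount $\gamma\in(0,1)$, a state penalty $q\geq0$ and an input weight $w_u>0$, the optimal values solve
$$Q(x,u)=h\big(q(x)+w_uu^2\big)+\gamma V(\Phi(x,u)),\qquad V(x)=\min_uQ(x,u).\tag{1}$$

**Loss and gap.** The advantage is $A=Q-V$, and a policy has cost-sensitive loss $L(\pi)=\int_{\mathcal X}A(x,\pi(x))\,dx$. The action gap $\Delta(x)$ is the second smallest entry of $A(x,\cdot)$, counted with multiplicity. The switching set is $\Sigma=\{\Delta=0\}$. We write $|E|$ for Lebesgue measure and $\mathbb B$ for the Euclidean unit ball. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$.

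**Semiconcavity.** For $\beta\in[1,2]$, let $\mathcal S_\beta(K)$ be the set of $K$-Lipschitz functions $P$ on $\mathcal X$ such that every $x\in\mathcal X$ has a vector $p$ with $|p|\le K$ and
$$P(x')\le P(x)+p\cdot(x'-x)+K|x'-x|^\beta\qquad(x'\in\mathcal X).$$
The class is closed under finite minima and under adding constants. For $\beta=1$ it consists of all $K$-Lipschitz functions, and $\beta=2$ is ordinary semiconcavity.

A *model* is a function $Q'$ with $Q'(\cdot,u)\in\mathcal S_\beta(K)$ for all $u$. It is *consistent* if it reproduces the rows $Q(x,\cdot)$ observed so far. Its *greedy policy* minimises $Q'(x,\cdot)$, with ties broken in a fixed order. Quantities derived from a model carry its prime or hat.

## 3 ACTIVE LEARNING WITH MACBEATH REGIONS

The learner knows $\beta$ and $K$. After dividing the action values by $K$ we may take $K=1$.

**Extension beyond the box.** Let $\Pi$ be the projection of $\mathbb R^n$ onto $\mathcal X$, and set
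$$\omega(x)=\|x-\Pi x\|_1,\qquad U=V\circ\Pi-2\omega,\qquad \Gamma=\Delta\circ\Pi+\omega .$$
On $\mathcal X$, the functions $U$ and $\Gamma$ are the value and the gap.

**Regions.** Write $\delta_vF(x)=F(x+v)+F(x-v)-2F(x)$. For a tolerance $\varepsilon>0$ put $r=\varepsilon^{1/\beta}$ and $\kappa=\varepsilon/r^2$, and define
$$H_\varepsilon=\kappa|\cdot|^2+\operatorname{co}\big(\kappa|\cdot|^2-U\big),\qquad R_\varepsilon(x)=\{v:\delta_vH_\varepsilon(x)\le\varepsilon\},$$
where $\operatorname{co}$ is the largest convex minorant. The set $R_\varepsilon(x)$ is a functional form of the regions of Macbeath (1952). It is a symmetric convex body, thin across kinks of $V$, and $U$ is within $2\varepsilon$ of an affine function on $x+R_\varepsilon(x)$ (Lemma 8).

**Where to query.** Fix the constants
$$m=26^n,\qquad b=2m^3,\qquad \Lambda=36^nb,\qquad \zeta=1/(74\Lambda),\qquad \varepsilon_k=2\sqrt n\,\Lambda^{1-k}\quad(k\ge0),$$
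and write $R_k,r_k$ for the objects at tolerance $\varepsilon_k$. An error of size $\varepsilon_k$ on a region costs $\varepsilon_k|R_k(x)|$. The learner refines where the gap is small and this cost exceeds a price $\tau\ge0$ per query. With a slack factor $t\ge1$, this set is
$$Z_k(Q';t)=\big\{x\in\mathbb R^n:\ \Gamma'(x)\le t\varepsilon_k,\ \ \varepsilon_k|R'_k(x)|\ge\tau/t\big\}.$$

**Algorithm 1.** A *run at price $\tau$* queries one arbitrary state. It then performs the following stage for $k=1,2,\dots$, as long as $2m\varepsilon_k|r_k\mathbb B|\ge\tau$.

1. Choose any consistent model $\hat Q$.
2. Choose points $x_1,x_2,\dots\in Z_k(\hat Q;2m)$ such that $x_j+\zeta\hat R_k(x_j)$ contains none of $x_1,\dots,x_{j-1}$, until no further point can be added.
3. Query all the states $\Pi x_j$.

The run returns the greedy policy of any consistent model. Given a budget $N\ge1$, the learner performs fresh runs at $\tau=1,\frac12,\frac14,\dots$ and outputs the result of the last run completed within the budget. If none is completed, it outputs the greedy policy of a model consistent with the first row.

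## 4 LABEL COMPLEXITY AND ALLOCATION

All proofs are given in Appendix A.

**Assumptions.**

- (B1) (*Semiconcavity.*) $Q(\cdot,u)\in\mathcal S_\beta(K)$ for every $u$.
- (B2) (*Margin*, as in Farahmand, 2011.) $|\{\Delta\le t\}|\le Wt$ for all $t>0$, where without loss of generality $WK\ge1$.
- (B3) (*Exact expert.*) A query at $x\in\mathcal X$ returns the row $Q(x,\cdot)$.

The fragment and linear-growth assumptions (A1) and (A2) of Anonymous (2026) imply (B2) when the gap is bounded away from zero outside the tubes. Assumption (B3) is the expert of Section 2 of that paper. Its analysis uses only the advantage row, and Proposition 7 shows that the difference matters. Assumption (B1) is not made there. It follows from the problem data by a classical argument (Bardi & Capuzzo-Dolcetta, 1997; Cannarsa & Sinestrari, 2004).

**Lemma 1 (Semiconcavity of action values).** *Let $q\in\mathcal S_\beta(K_q)$ and let each $\Phi(\cdot,u)$ be $L_\Phi$-Lipschitz. Suppose that for all $x,u$ there is a matrix $G$ with $\|G\|\le L_\Phi$ and $|\Phi(x',u)-\Phi(x,u)-G(x'-x)|\le L'_\Phi|x'-x|^\beta$ on $\mathcal X$. If $\gamma L_\Phi^\beta<1$, then (B1) holds for some $K$. For a finite horizon with terminal cost in $\mathcal S_\beta(K_q)$, no condition on $\gamma$ is needed.*

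The upper bounds on the loss use only (B1)–(B3), so they also cover finite-horizon experts. They rest on the next estimate. An individual region can be as small as $\varepsilon^n$, but on average the regions near $\Sigma$ are as large as the slabs of volume $\varepsilon r^d$ around a smooth surface.

**Lemma 2 (Few regions cover the switching set).** *Assume (B1) and (B2) with $K=1$. Let $t\ge1$, $0<\varepsilon\le t$ and $E=\{\Gamma\le t\varepsilon\}$. With $C$ depending only on $n$ and $t$,*
$$|E|\le CW\varepsilon,\qquad\int_E\frac{dx}{|R_\varepsilon(x)|^2}\le\frac{CW}{\varepsilon\, r^{2d}},\qquad\int_E\frac{dx}{|R_\varepsilon(x)|}\le\frac{CW}{r^{d}}.$$

**Proposition 3 (Loss and cost of one run).** *Assume (B1) with $K=1$ and (B3), and define*
$$\Psi(\tau)=\sum_{k\ge1}\int_{\{\Gamma\le b\varepsilon_k\}}\min\Big\{\varepsilon_k,\frac{\tau}{|R_k(x)|}\Big\}\,dx .$$
*A run at price $\tau>0$ makes at most $1+C\Psi(\tau)/\tau$ queries and has loss at most $2\Psi(\tau)$.*

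The allocation result needs the slopes to exist. It is the only part of the theorem that uses the following assumption.

- (B4) (*Piecewise regularity.*) We have $\beta>1$, and (B1) holds with $K/2$. There is a closed set $S$ with $\Sigma\cap\partial\mathcal X\subset S\subsetneq\Sigma$ such that exactly two inputs are optimal at each point of $\Sigma\setminus S$. Near that point their action values are $C^1$, with first-order Taylor remainder at most $\frac K2|v|^\beta$ in absolute value, and the gradient of their difference has norm $g>0$. Moreover,
$$\lim_{\eta\downarrow0}\ \limsup_{t\downarrow0}\ t^{-1}\big|\{x\in\mathcal X:\Delta(x)\le t,\ \operatorname{dist}(x,S)\le\eta\}\big|=0.$$

The set $S$ holds the corners and junctions, and the last condition says that it carries none of the margin mass. A *perturbation* of $Q$ is a sequence $Q_N=Q+E_N$ whose components $E_N(\cdot,u)$ tend to zero in $C^1$, obey the same remainder bound on $\mathcal X$, and vanish on a fixed neighbourhood of $S$. At budget $N$, the expert and the loss are those of $Q_N$.

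**Theorem 4 (Rates and optimal allocation).** *Let $s=2\beta/(n-1)$ and assume (B1)–(B3).*

*(i) The greedy policy of any model consistent with the rows at $N$ independent uniform states satisfies*
$$\mathbb E\,L(\hat\pi)\le C\,WK^2\,N^{-2\beta/(n-1+\beta)}.$$

*(ii) Algorithm 1 with budget $N$ satisfies*
$$L(\hat\pi)\le C\,WK^2\,(WK/N)^{s}.$$

*(iii) Assume also (B4), and let $I=\int_{\Sigma\setminus S}g^{-1/(1+s)}\,d\mathcal H^{d}$, which is finite. Along every perturbation, Algorithm 1 satisfies*
$$\limsup_{N\to\infty} N^sL(\hat\pi)\le CK^2I^{1+s}.$$
*For every learner there is a perturbation along which*
$$\liminf_{N\to\infty} N^s\,\mathbb EL(\hat\pi)\ge cK^2I^{1+s}.$$

*(iv) Given $n,M,h,\gamma,w_u,u_{\max}$, there are an affine system with the Euler step, a constant $K_0$, and a family of state penalties $q\ge0$ in $\mathcal S_\beta(K_0)$ whose action values satisfy (B1) with $K=K_0$ and (B2) with $W=3$, such that for all $N\ge1$*
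$$\sup_q\mathbb EL(\hat\pi)\ge\begin{cases}c\,N^{-2\beta/(n-1)}&\text{for every active learner,}\\ c\,N^{-2\beta/(n-1+\beta)}&\text{for every learner using independent uniform states.}\end{cases}$$

The lower bounds allow randomised learners that know the dynamics in (iv) and the unperturbed $Q$ in (iii). For $\beta=2$, a loss $\epsilon$ takes order $\epsilon^{-(n-1)/4}$ queries, the square root of the count $\epsilon^{-(n-1)/2}$ of Anonymous (2026). The bounds depend on the number of inputs only through $W$.

**Corollary 5 (The price of other allocations).** *In Theorem 4(iii), assume $\inf g>0$. For $|a|\le1$, let $\mu_a$ be the probability measure on $\Sigma\setminus S$ with density proportional to $g^a$. Suppose a learner makes at most $(\mu_a(B)+o(1))N$ queries in each ball $B$, whatever the answers. Then along some perturbation*
$$\liminf_{N\to\infty} N^s\,\mathbb EL(\hat\pi)\ge cK^2\Big(\int g^a\Big)^s\int g^{-1-as}.$$
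*The product of integrals is at least $I^{1+s}$, with equality exactly when $a=-1/(1+s)$ or $g$ is constant.*

Take two surfaces of equal area whose slopes have ratio $\varpi\geq1$. The exponent $a=(n-1)/(n+1)$ then loses a factor of at least $c\,\varpi^{2\beta/(n+1)}$, whichever estimator is used. This does not contradict the earlier allocation, which holds the roughness of the *surfaces* fixed. Here the regularity of the *action values* is fixed. An error $\varepsilon$ in them moves a surface by $\varepsilon/g$ and costs about $\varepsilon^2/g$ per unit area, so shallow crossings need more queries.

**Corollary 6 (Closed-loop cost from every start).** *Assume (B1)–(B3) and $0<\epsilon\le K$. A run at price zero, stopped after $O(1+\log(K/\epsilon))$ stages, makes at most $CWK(K/\epsilon)^{(n-1)/\beta}$ queries and achieves $\sup_xA(x,\hat\pi(x))\le\epsilon$. For problem (1), its closed-loop cost is at most $V(x_0)+\epsilon/(1-\gamma)$ from every start $x_0$.*

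No concentrability coefficient appears in this bound. Finally, the learner cannot dispense with the value $V(x)$ contained in each row.

**Proposition 7 (Advantage rows are not enough).** *Let $K,W\ge2$ and suppose queries return only $A(x,\cdot)$. Over the models satisfying (B1) and (B2), every learner has*
$$\sup_Q\mathbb EL(\hat\pi)\ge cN^{-(n+1)/(n-1)},\qquad\sup_Q\mathbb E\sup_xA(x,\hat\pi(x))\ge cN^{-1/(n-1)}.$$

For $\beta=2$, such learners miss the rate of Corollary 6 in every dimension and that of Theorem 4(ii) in the plane.

## 5 RELATED WORK

**Active learning.** The problem, the loss and the question of allocation across surfaces come from Anonymous (2026). Castro & Nowak (2008) and Locatelli et al. (2018) obtain faster rates from labels when the boundary is the graph of a function of higher Hölder smoothness. Njike & Siebert (2023) treat noisy cost vectors with Hölder exponent at most one. The closest result for exact values is that of Bachoc et al. (2021), who approximate a proper level set of a convex function *with Lipschitz gradient* using order $\epsilon^{-(n-1)/2}$ queries. Corollary 6 reaches this exponent for the interfaces among any number of nondifferentiable functions. Reasoning about all consistent models goes back to Cohn et al. (1994).

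**Convex approximation.** A Lipschitz convex function can be approximated within $\epsilon$ by order $\epsilon^{-n/2}$ affine pieces (Dudley, 1974). Learning the action values everywhere at that rate would give only the loss bound $N^{-4/n}$. In one dimension, adaptive sampling of convex functions is studied by Rote (1992) and, through a local midpoint modulus, by Simchowitz et al. (2018). Packing by Macbeath regions and their use for random samples follow Bárány & Larman (1988). The principle that small regions are few because their duals are large is due to Arya et al. (2019; 2023). Lemma 2 localises that principle to a switching set. Its proof uses the logarithmic Laplace transform in the manner of Klartag (2006) and Bubeck & Eldan (2015).

**Dynamic programming.** Pokou (2026) reconstructs the decision boundaries of structured decision processes from labels. Wang et al. (2026) bound the regret of greedy policies in terms of the accuracy of a given action-value estimator. Kunisch & Vásquez-Varas (2026) construct approximations that preserve semiconcavity.

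## 6 CONCLUSION

One-sided regularity of the action values determines the query complexity of the optimal policy, even when the switching surfaces are not differentiable. For semiconcave values it doubles the exponent of the bisection rate and directs queries toward shallow crossings.

*Limitations.* The results count queries. We give no efficient implementation or experiments, and the constants grow quickly with $n$. The expert must be exact. We do not verify (B1) for the benchmarks of Anonymous (2026), and without (B1) we make no claim about their fragment class. The lower bound in Theorem 4(iii), unlike that in (iv), ranges over models that need not arise from one fixed system, and it uses a single constant $K$ for all surfaces.

## A PROOFS

Dividing $Q$ by $K$ divides $L$ and $g$ by $K$ and replaces $W$ by $WK$. We therefore take $K=1$ and $W\ge1$, except in Lemma 1, Theorem 4(iv) and Proposition 7. Put $\theta=s/(1+s)=2\beta/(2\beta+d)$, so that $1-\theta\ge1/5$.

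If $\varepsilon$ runs through a geometric sequence whose consecutive terms differ by a factor of at least two, and $\nu\ge1/2$, then
$$\sum_\varepsilon\min\{\alpha\varepsilon^2,\alpha'\varepsilon^{-\nu}\}\le C\,\alpha^{\nu/(\nu+2)}\alpha'^{\,2/(\nu+2)}.\tag{2}$$
This follows by splitting the sum where the two expressions are equal.

We use two results from convexity.

- *John's theorem.* For a symmetric convex body $R$ there is a linear map $G$ with $G\mathbb B\subset R\subset\sqrt n\,G\mathbb B$.
- *Lovász & Vempala (2007, Theorem 5.14).* There is $a_0=a_0(n)\ge1$ such that every log-concave density $f$ with mean zero and identity covariance satisfies $f(v)\ge e^{-a_0}\sup f$ for $|v|\le1/9$.

### A.1 Regularity and regions

*Proof of Lemma 1.* Suppose a function $P$ satisfies the definition of $\mathcal S_\beta$ with Lipschitz constant and $|p|$ at most $K_1$, and with remainder constant $K_2$. Apply its inequality at $\Phi(x,u)$ and use the vector $G^{\mathsf T}p$. This shows that $h(q+w_uu^2)+\gamma P\circ\Phi(\cdot,u)$ satisfies the definition with
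$$K_1'=hK_q+\gamma L_\Phi K_1,\qquad K_2'=hK_q+\gamma L'_\Phi K_1+\gamma L_\Phi^\beta K_2.$$
So does the minimum over $u$, which proves the finite-horizon claim. If $\gamma L_\Phi^\beta<1$, then also $\gamma L_\Phi<1$, and both constants stay bounded along value iteration from zero. The inequalities pass to the uniform limit because the vectors $p$ are bounded. ∎

Let $P\in\mathcal S_\beta(1)$ and $i\in\{1,2\}$. The function $F=P\circ\Pi-i\omega$ has the following property:
$$\text{for each }x\in\mathbb R^n\text{ there is }p\text{ with }\quad F(x+v)\le F(x)+p\cdot v+|v|^\beta\quad\text{for all }v.\tag{3}$$
To see this, let $p^0$ be the vector of $P$ at $\Pi x$. The function $\xi\mapsto p^0\cdot\Pi\xi-i\omega(\xi)$ is concave, since it is a sum of univariate functions with successive slopes $i,p^0_j,-i$. Take $p$ to be a supergradient of it at $x$, and use $|\Pi(x+v)-\Pi x|\le|v|$.

Property (3) survives subtraction of an affine function. It implies $\delta_vF\le2|v|^\beta$ and
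$$F(x)\ge\min_jF(\xi_j)-\max_j|\xi_j-x|^\beta\qquad\text{if }x\in\operatorname{conv}\{\xi_j\}.\tag{4}$$
The functions $A(\cdot,u)$ and $\Delta$ are $2$-Lipschitz, and $U$ and $\Gamma$ are $C$-Lipschitz.

We have $|v|^\beta\le\varepsilon+\kappa|v|^2$, by considering $|v|\le r$ and $|v|>r$ separately. Hence, with $p$ given by (3) for $U$ at $\xi$, the affine function
$$x\mapsto\kappa|x|^2-\kappa|x-\xi|^2-U(\xi)-p\cdot(x-\xi)-\varepsilon$$
lies below $\kappa|x|^2-U(x)$ and comes within $\varepsilon$ of it at $\xi$. It follows that
$$2\kappa|x|^2-U(x)-\varepsilon\le H_\varepsilon(x)\le2\kappa|x|^2-U(x).\tag{5}$$

**Lemma 8 (Local geometry).** *For any model, any $x\in\mathbb R^n$ and any $\varepsilon>0$, the set $R=R_\varepsilon(x)$ is a symmetric convex body in $r\mathbb B$, and the following hold.*

*(a) If $v\in R$, then $-\delta_vU(x)\le3\varepsilon$. If $|v|\le r$ and $-\delta_vU(x)\le t\varepsilon$ with $t\geq0$, then $v\in(t+6)R$.*

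*(b) There is an affine function $T$ with $|U-T|\le2\varepsilon$ on $x+R$.*

*(c) If $v\in R$, then $\Gamma(x+v)\le2\Gamma(x)+5\varepsilon$. If also $x\in\mathcal X$, then $\omega(x+v)\le5\varepsilon$.*

*(d) If $w\in R/2$, then $R\subset4R_\varepsilon(x+w)$. If $w\in R/8$, then also $R_\varepsilon(x+w)\subset4R$.*

*(e) If $\varepsilon'\ge\varepsilon$, then $R\subset9R_{\varepsilon'}(x)$.*

*Proof.* Write $H=H_\varepsilon$. The function $v\mapsto\delta_vH(x)$ is finite, even and convex. It vanishes at zero and is at least $2\kappa|v|^2$. This proves the first claim and shows $2\kappa|v|^2\le\varepsilon$ on $R$.

By (5), $\delta_vH$ differs from $4\kappa|v|^2-\delta_vU$ by at most $2\varepsilon$. Together with convexity in $v$, this gives (a). Part (e) follows from the two halves of (a).

Let $p$ be a subgradient of $H$ at $x$. The function $H_0(v)=H(x+v)-H(x)-p\cdot v$ is nonnegative and satisfies $H_0(v)+H_0(-v)=\delta_vH(x)$. So $0\le H_0\le\varepsilon$ on $R$. With (5) and $2\kappa|v|^2\le\varepsilon$, this proves (b).

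For $v,w\in R/2$, the same bound on $H_0$ gives $\delta_vH(x+w)\le2\varepsilon$, hence $v/2\in R_\varepsilon(x+w)$. This is the first half of (d). If $w\in R/8$, then $-w\in R_\varepsilon(x+w)/2$, and exchanging the two points gives the second half.

For (c), put $\bar A_u=A(\Pi\cdot,u)+\omega=(Q(\Pi\cdot,u)-\omega)-U\ge0$. By (3) and (a), $\delta_v\bar A_u(x)\le5\varepsilon$. Therefore $\bar A_u(x+v)\le2\bar A_u(x)+5\varepsilon$. Applying this to the two best inputs at $\Pi x$ gives the first claim, and applying it to the best input gives the second. ∎

*Proof of Lemma 2.* The folding map $\psi(x)_j=\operatorname{dist}(x_j,2\mathbb Z)$ is $1$-Lipschitz, fixes $\mathcal X$, and maps each unit lattice cube isometrically onto $\mathcal X$. Thus $|\psi(x)-\Pi x|\le\omega(x)$ and $\Delta(\psi(x))\le2\Gamma(x)$. At most $(2t'+3)^n$ lattice cubes cover $\{\omega\le t'\}$, so
$$|\{\Gamma\le t'\}|\le2(2t'+3)^nWt'\qquad(t'>0).\tag{6}$$
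This proves the first bound.

Write $H=H_\varepsilon$. For $p\in\mathbb R^n$, consider the log-concave density proportional to $\exp((p\cdot\xi-H(\xi))/\varepsilon)$, which has all moments by (5). Let $\bar x(p)$ be its mean and $\Omega_p$ its covariance. Then $\bar x$ is the gradient of
$$p\mapsto\varepsilon\log\int\exp\big((p\cdot\xi-H(\xi))/\varepsilon\big)\,d\xi,$$
and its Jacobian matrix $\Omega_p/\varepsilon$ is positive definite. For each $x$, this function minus $p\cdot x$ is coercive, as one sees by restricting the integral to $x+\mathbb B$. So $\bar x$ is a diffeomorphism of $\mathbb R^n$. Denote its inverse by $p(x)$.

Fix $x$ and put $p=p(x)$. After an affine change of variables, the Lovász–Vempala bound reads
$$p\cdot\xi-H(\xi)\ge\sup_{\xi'}\{p\cdot\xi'-H(\xi')\}-a_0\varepsilon\qquad\text{for }\xi\in x+\tfrac19\Omega_p^{1/2}\mathbb B.\tag{7}$$
Hence $\delta_vH(x)\le2a_0\varepsilon$ for $v\in\frac19\Omega_p^{1/2}\mathbb B$, and $R_\varepsilon(x)\supset(18a_0)^{-1}\Omega_p^{1/2}\mathbb B$. This gives $|R_\varepsilon(x)|^{-2}\le C/\det\Omega_p=C\varepsilon^{-n}\det Dp(x)$. By change of variables,
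$$\int_E|R_\varepsilon(x)|^{-2}\,dx\le C\varepsilon^{-n}|p(E)|.\tag{8}$$

It remains to locate $p(E)$. Taking $\xi=x$ in (7) and using (5), we get for every $v$
$$p\cdot v\le H(x+v)-H(x)+a_0\varepsilon\le4\kappa x\cdot v+2\kappa|v|^2+C|v|+C\varepsilon .$$
Maximising over $|v|=r$ yields $|p-4\kappa x|\le C(1+\varepsilon/r)\le C$. Since $1/\kappa=\varepsilon^{2/\beta-1}$ and $\varepsilon\le t$, we have $c\varepsilon\le1/\kappa\le C$. As $\Gamma$ is Lipschitz, it follows that
$$p(E)/(4\kappa)\subset\{\Gamma\le C/\kappa\}.$$
A second use of (6) gives $|p(E)|\le CW\kappa^{n-1}$. Inserting this in (8) proves the second bound. The third follows from the first two by Cauchy–Schwarz. ∎

### A.2 The active learner

For any model, define the truncated action values
$$P_{k,u}=U+\min\{A(\Pi\cdot,u),\varepsilon_k\}=\min\{Q(\cdot,u),V+\varepsilon_k\}\circ\Pi-2\omega .$$
They satisfy (3). Their minimum over $u$ is $U$, and their second smallest value is $U+\min\{\Delta\circ\Pi,\varepsilon_k\}$. We will prove the following invariant of a run.

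> $(\mathrm I_k)$ If $Q',Q''$ are consistent after stage $k$ and $x\in Z_k(Q';2)$, then $|P'_{k,u}(x)-P''_{k,u}(x)|\le\varepsilon_{k+1}$ for all $u$.

Two models that share one row differ by at most $2\sqrt n=\varepsilon_1$ everywhere. So $(\mathrm I_0)$ holds after the initial query. For the same reason, the greedy policy of a consistent model has advantage at most $2\varepsilon_1$ everywhere.

**Lemma 9 (Consistent models have comparable regions).** *Assume $(\mathrm I_{k-1})$, and let $Q',Q''$ be consistent after stage $k-1$. If $x\in Z_k(Q';t)$ with $1\le t\le b$, then*
$$|U'-U''|\le\varepsilon_k\ \text{ on }x+R'_k(x)/2,\qquad R'_k(x)\subset26R''_k(x),\qquad x\in Z_k(Q'';mt).$$

*Proof.* Let $w\in R'_k(x)/2$. Lemma 8(c) gives $\Gamma'(x+w)\le(2b+5)\varepsilon_k\le\varepsilon_{k-1}$. Parts (d) and (e) give
$$\varepsilon_{k-1}|R'_{k-1}(x+w)|\ge\Lambda\,36^{-n}\varepsilon_k|R'_k(x)|\ge\tau.$$
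So $x+w\in Z_{k-1}(Q';2)$, and $(\mathrm I_{k-1})$ proves the first claim.

It follows that $-\delta_wU''(x)\le3\varepsilon_k+4\varepsilon_k$. By Lemma 8(a), $w\in13R''_k(x)$, which is the second claim.

Finally, $(\mathrm I_{k-1})$ shows that $\min\{\Delta'(\Pi x),\varepsilon_{k-1}\}$ and $\min\{\Delta''(\Pi x),\varepsilon_{k-1}\}$ differ by at most $2\varepsilon_k$. Since $(t+2)\varepsilon_k<\varepsilon_{k-1}$, we obtain $\Gamma''(x)\le(t+2)\varepsilon_k\le mt\varepsilon_k$. Together with $|R''_k(x)|\ge|R'_k(x)|/m$, this is the third claim. ∎

*Proof of Proposition 3.* Assume $(\mathrm I_{k-1})$ and consider stage $k$ with its model $\hat Q$. Drop the index $k$ from $\varepsilon$ and from the regions.

*Size of the batch.* The sets $O_j=x_j+\frac\zeta{17}\hat R(x_j)$ are disjoint. Indeed, if $\xi\in O_i\cap O_j$ with $i<j$, then Lemma 8(d) gives $\hat R(x_i)\subset4\hat R(\xi)\subset16\hat R(x_j)$. This implies $x_i\in x_j+\zeta\hat R(x_j)$, contrary to the selection rule.

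Let $\xi\in O_j$. By Lemma 8(c) and (d), $\xi\in Z_k(\hat Q;2m^2)$. Lemma 9, applied from $\hat Q$ to the true $Q$, gives $\xi\in Z_k(Q;b)$. Applied from $Q$ back to $\hat Q$, it gives $R(\xi)\subset26\hat R(\xi)\subset104\hat R(x_j)$. Thus $\int_{O_j}|R(\xi)|^{-1}d\xi\ge c$, and
$$\#\{\text{queries in stage }k\}\le C\int_{Z_k(Q;b)}\frac{dx}{|R_k(x)|}.\tag{9}$$
The integral is finite, because $Z_k(Q;b)$ is bounded and, by Lemma 8(a) and the Lipschitz bound on $U$, each region contains a ball of radius $c\min\{\varepsilon,r\}$. In particular the selection terminates.

*The invariant.* Let $Q',Q''$ be consistent after stage $k$, and let $x\in Z_k(Q';2)$. Lemma 9 gives $x\in Z_k(\hat Q;2m)$. Put $\hat R=\hat R(x)$. By maximality, some $x_j$ lies in $x+\zeta\hat R$.

Let $T$ be the affine function of Lemma 8(b) for $\hat Q$ at $x$, and let $F$ be either $P'_{k,u}-T$ or $P''_{k,u}-T$. Lemma 9, applied from $\hat Q$, shows that $|F|\le4\varepsilon$ on $x+\hat R/2$. Take $\xi\in x+\hat R/4$ and the vector $p$ of (3) for $F$ at $\xi$. For $w\in\hat R/4$,
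$$-8\varepsilon\le F(\xi+w)-F(\xi)\le p\cdot w+\varepsilon .$$
By symmetry, $|p\cdot w|\le9\varepsilon$. Therefore $F(\xi+v)-F(\xi)\le36\zeta\varepsilon+\zeta^\beta\varepsilon\le37\zeta\varepsilon$ for $v\in\zeta\hat R$. Using this at $\xi=x$ and at $\xi=x_j$ gives $|F(x)-F(x_j)|\le37\zeta\varepsilon$.

The two choices of $F$ agree at $x_j$, because $\Pi x_j$ was queried. At $x$ they therefore differ by at most $74\zeta\varepsilon=\varepsilon_{k+1}$. This proves $(\mathrm I_k)$. For indices beyond the last stage, $Z_k(Q';2)$ is empty for every model and $(\mathrm I_k)$ holds trivially.

*Total queries.* On $Z_k(Q;b)$ we have $1/|R_k|\le(b/\tau)\min\{\varepsilon_k,\tau/|R_k|\}$. Summing (9) gives the query bound.

*Loss.* Let $x\in\mathcal X$ and suppose $e=A(x,\hat\pi(x))>0$. Choose $k\ge1$ with $2\varepsilon_{k+1}<e\le2\varepsilon_k$. Then $\Gamma(x)=\Delta(x)\le e\le2\varepsilon_k$. The output model assigns advantage zero to $\hat\pi(x)$. If $x$ belonged to $Z_k(Q;2)$, then $(\mathrm I_k)$ would give $\min\{e,\varepsilon_k\}\le2\varepsilon_{k+1}$, which is false. Hence $\varepsilon_k|R_k(x)|<\tau/2$, and so $e\le2\min\{\varepsilon_k,\tau/|R_k(x)|\}$. Integration gives $L\le2\Psi(\tau)$. ∎

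*Proof of Theorem 4(ii).* Lemma 2 and (2) give
$$\Psi(\tau)\le CW\sum_k\min\{\varepsilon_k^2,\tau\varepsilon_k^{-d/\beta}\}\le CW\tau^\theta.$$
The runs at prices $1,\dots,2^{-j}$ thus use at most $CW2^{j(1-\theta)}$ queries in total. If $2^{-j}$ is the last completed price, then $N\le CW2^{(j+1)(1-\theta)}$, and
$$L\le CW2^{-j\theta}\le CW(W/N)^s.$$
If no run is completed, then $N\le CW$, and $L\le4\sqrt n$ suffices. ∎

*Proof of Corollary 6.* Lemma 9, the bound (9) and the invariant also hold for $\tau=0$. Stop at the first $k$ with $2\varepsilon_{k+1}\le\epsilon$. By (9) and Lemma 2, the number of queries is at most $1+CW\sum_{i\le k}\varepsilon_i^{-d/\beta}\le CW\epsilon^{-d/\beta}$. The loss argument of Proposition 3 excludes $e>2\varepsilon_{k+1}$, since the volume condition in $Z_i$ is now void. The excess closed-loop cost equals $\sum_{i\geq0}\gamma^iA(x_i,\hat\pi(x_i))$ by telescoping (Kakade & Langford, 2002). ∎

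### A.3 Uniform sampling

*Proof of Theorem 4(i).* Let $\hat Q$ be any consistent model. Fix $x\in\mathcal X$ and $\varepsilon\in\{2^{-k}/20:k\ge0\}$. Put
$$x'=(1-10\varepsilon)x+5\varepsilon(1,\dots,1),\qquad R=R_\varepsilon(x').$$
Then $x'\in[5\varepsilon,1-5\varepsilon]^n$ and $|x-x'|\le5\sqrt n\,\varepsilon$. Lemma 8(c) gives $x'+R\subset[-5\varepsilon,1+5\varepsilon]^n$, so $x'+R/2\subset\mathcal X$.

Choose $G$ with $G\mathbb B\subset R/2\subset\sqrt n\,G\mathbb B$, and let $\sigma=1/(6\sqrt n)$. Call $(x,\varepsilon)$ *good* if each of the $2n+1$ ellipsoids
$$x'+G(v+\sigma\mathbb B),\qquad v\in\{0,\pm e_1/2,\dots,\pm e_n/2\},$$
contains a sample. They lie in $x'+R/2$ and have volume at least $c|R|$. Hence
$$\mathbb P\{(x,\varepsilon)\text{ is not good}\}\le(2n+1)e^{-cN|R|}\le C\min\{1,(N|R|)^{-2}\}.\tag{10}$$

Suppose the pair is good. Let $\xi_0$ be a sample in the central ellipsoid, and let $\xi_1,\dots,\xi_{2n}$ be samples in the others. The hull of the points $\pm e_i/2$ contains $3\sigma\mathbb B$. Comparing support functions, the hull of $\xi_1,\dots,\xi_{2n}$ contains $x'+2\sigma G\mathbb B$, and hence both $x'$ and $2\xi_0-x'$. All these points are within distance $r$ of each other. Let $T$ be as in Lemma 8(b) for the true $Q$ at $x'$.

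At the samples, $|\hat V-T|\le2\varepsilon$. If $p$ is the vector of (3) for $\hat U-T$ at $\xi_0$, then $p\cdot(\xi_i-\xi_0)\ge-5\varepsilon$ for every $i$. A convex combination gives $p\cdot(\xi_0-x')\ge-5\varepsilon$. By (3) again,
$$\hat V(x')-T(x')\le8\varepsilon.\tag{11}$$

Next fix $u$. The function $F=Q(\Pi\cdot,u)-2\omega-T$ is at least $-2\varepsilon$ on $x'+R$, and $F(x')\ge A(x',u)-2\varepsilon$. Since $2\xi_i-x'\in x'+R$,
$$2F(\xi_i)\ge F(x')+F(2\xi_i-x')-2\varepsilon\ge A(x',u)-6\varepsilon .$$
By consistency and (4), $\hat Q(x',u)-T(x')\ge A(x',u)/2-4\varepsilon$. With (11), this gives $A(x',u)\le2\hat A(x',u)+24\varepsilon$. Now take $u=\hat\pi(x)$, so that $\hat A(x,u)=0$. Advantages are $2$-Lipschitz, so
$$A(x,\hat\pi(x))\le C_1\varepsilon,\qquad C_1=54\sqrt n .$$

We always have $A(x,\hat\pi(x))\le4\sqrt n\le2C_1/20$. If this advantage is positive, it therefore lies in $(C_1\varepsilon,2C_1\varepsilon]$ for one of our tolerances. For that tolerance the pair is not good, and $\Delta(x')\le3C_1\varepsilon$. The map $x\mapsto x'$ has Jacobian at least $2^{-n}$. By (10), Lemma 2 and (2),
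$$\mathbb EL\le C\sum_\varepsilon\varepsilon\int_{\{\Gamma\le3C_1\varepsilon\}}\min\{1,(N|R_\varepsilon|)^{-2}\}\le CW\sum_\varepsilon\min\{\varepsilon^2,N^{-2}\varepsilon^{-2d/\beta}\}\le CWN^{-2\beta/(d+\beta)}.\qquad∎$$

### A.4 Lower bounds

We use the standard hypercube argument in the following form.

**Lemma 10.** *Let models $Q^\vartheta$ be indexed by binary vectors $\vartheta$. Let $O_j\subset\mathcal X$ be disjoint sets such that the rows outside $O_j$ do not depend on $\vartheta_j$. Suppose that*
$$\int_{O_j}\min_u\{A^\vartheta(x,u)+A^{\vartheta'}(x,u)\}\,dx\ge l_j$$
*whenever $\vartheta$ and $\vartheta'$ differ exactly in coordinate $j$. For uniformly random $\vartheta$, every learner has $\mathbb EL\ge\frac12\sum_jl_j\,\mathbb P\{\text{no query in }O_j\}$.*

*Proof.* Fix the learner's randomness and all coordinates except $\vartheta_j$. If no query falls in $O_j$ for one value of $\vartheta_j$, the transcript and the output are the same for both values. The average of the two losses on $O_j$ is then at least $l_j/2$. Take expectations and sum over $j$. ∎

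*Proof of Theorem 4(iv).* *The advantages.* Write $x=(z,y)$ with $z\in[0,1]^d$, and put $t=y-\frac14$. Fix a smooth nonzero function $\varphi_0$ with values in $[0,\frac18]$ and compact support in $(0,1)^d$. For an integer $k\ge1$, let $r=1/k$ and divide $[0,1]^d$ into cubes $z_j+[0,r]^d$. Set
$$\varphi_j(z)=r^\beta\varphi_0((z-z_j)/r),\qquad\varphi=\sum_j\vartheta_j\varphi_j.$$
We have $|\nabla\varphi|\le C$, and the Taylor remainder of $\varphi$ is at most $Cr^\beta\min\{|v|/r,|v|^2/r^2\}\le C|v|^\beta$. Choose two inputs $u_1,u_2$, and define for all real $y$
$$P_{u_1}=\tfrac t2-\max\{|t|,\varphi(z)\},\qquad P_{u_2}=-\tfrac t2-|t|,\qquad P_u=1\ \text{ for the other inputs}.$$
The first two are nonpositive, and their difference is $D=t-(\varphi-|t|)_+$. Checking the four intervals cut out by $t=-\varphi,0,\varphi$ gives
$$\tfrac23|t-\varphi/2|\le|D|\le2|t-\varphi/2|.\tag{12}$$

*A control problem with these advantages.* Let $y_u=\frac34+u/(8u_{\max})$ and $\alpha=1/(16M)$. The affine system
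$$\dot z=0,\qquad\dot y=\big(y_u-(1-\alpha)y\big)/h$$
has Euler step $\Phi(x,u)=(z,y_u+\alpha y)$. The intervals $[y_u,y_u+\alpha]$ are disjoint subsets of $(\frac12,1)$. Choose smooth functions $\chi_u\ge0$ that equal one on these intervals and have disjoint supports in $(\frac12,1)$. Define
$$\Theta(z,y)=\gamma^{-1}\sum_u\chi_u(y)\Big[P_u\Big(z,\frac{y-y_u}\alpha\Big)-hw_uu^2\Big],\qquad hq=\Theta+\tfrac32t+C_0,$$
with $C_0$ so large that $q\ge0$ for all $k$ and $\vartheta$. Then $hw_uu^2+\gamma\Theta(\Phi(x,u))=P_u(x)$. Consider the bounded function
$$V=\Theta+\tfrac32t+\min_uP_u+C_0/(1-\gamma).$$
For $y\ge\frac12$ we have $\min_uP_u=-\frac32t$, so $V=\Theta+C_0/(1-\gamma)$ on the image of $\Phi$. Substituting $V$ into the right-hand side of (1) gives
$$Q(x,u)=hq(x)+P_u(x)+\gamma C_0/(1-\gamma),$$
whose minimum over $u$ is $V(x)$. The Bellman operator is a contraction, so these are the optimal values.

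Each $P_u$ is a minimum of at most three smooth functions whose gradients and Taylor remainders of order $\beta$ are bounded uniformly in $k$ and $\vartheta$. This property survives the fixed rescaling in $y$ and multiplication by $\chi_u\ge0$. Hence $q$ and all $Q(\cdot,u)$ lie in $\mathcal S_\beta(K_0)$, with $K_0\geq1$ independent of $k$ and $\vartheta$. By (12), $\Delta\ge\frac23|t-\varphi/2|$ on $\mathcal X$, so (B2) holds with $W=3$.

*The bounds.* The row at $x$ depends on $\vartheta_j$ only if $z$ lies in the open cube $j$ and $y\in Y\cup(y_{u_1}+\alpha Y)$, where $Y=\{y:|y-\frac14|<r^\beta/8\}$. Call this set $O_j$. Its volume is at most $r^{d+\beta}/2$.

For $0<t<\varphi_j(z)/2$, input $u_1$ has advantage $t$ when $\vartheta_j=0$, and input $u_2$ has advantage $\varphi_j-2t$ when $\vartheta_j=1$. All other inputs have advantage at least one. Lemma 10 therefore applies with
$$l_j=\int\!\!\int_0^{\varphi_j/2}\min\{t,\varphi_j-2t\}\,dt\,dz=\tfrac1{12}\int\varphi_j^2=c\,r^{d+2\beta}.$$
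For an active learner take $k=\lceil(2N)^{1/d}\rceil$, so that at least half of the $k^d$ sets $O_j$ receive no query. For uniform states take $k=\lceil N^{1/(d+\beta)}\rceil$, so that each set is missed with probability at least $\frac12$. In both cases $\mathbb EL\ge cr^{2\beta}$, which is the claim. ∎

*Proof of Proposition 7.* Let $k=\lceil(2N)^{1/d}\rceil$, $r=1/(4k)$ and $t=y-\frac12$. Let $z_j$ be the centres of the $k^d$ cubes of side $1/k$ in $[0,1]^d$. On two inputs define
$$Q^0=(t,\,0),\qquad Q^j=\big(t-|z-z_j|,\ -\max\{|z-z_j|,r\}\big).$$
Give every other input the second value plus one. These functions are concave and $2$-Lipschitz, and (B2) holds with $W=2$. The two entries of $Q^j$ differ by $t+\phi_j(z)$, where $\phi_j=(r-|z-z_j|)_+$. So $A^j=A^0$ outside the column $\{|z-z_j|<r\}$.

Under $Q^0$, some column $j$ receives no query with probability at least $\frac12$. For those values of the learner's randomness, the output is the same under $Q^0$ and $Q^j$. For $-\phi_j<t<0$, the two advantages of any input sum to at least $\min\{-t,t+\phi_j\}$. This function has integral $cr^{d+2}$ and maximum $r/2$, which gives both bounds. ∎

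### A.5 Allocation

*Proof of Theorem 4(iii).* *A cover of the regular part.* For $\eta>0$, the set $\Sigma_\eta=\{x\in\Sigma:\operatorname{dist}(x,S)\ge\eta\}$ is compact. Around each of its points $x$, choose an open ball $B$ such that the closure of the concentric ball $4B$ lies in $\operatorname{int}\mathcal X\setminus S$ and the following hold on it. The two action values that are optimal at $x$ have the regularity in (B4), they lie strictly below all the others, and their difference $D$ satisfies $|\nabla D-\nabla D(x)|\le g(x)/10$.

By compactness and Vitali's covering lemma, there are finitely many disjoint such balls $B_j$ whose triples cover $\Sigma_\eta$. Let $\rho_j$ be their radii and $g_j\le1$ the slopes at their centres. In $4B_j$, the derivative of $D$ in a fixed direction is at least $0.9g_j$, and its gradient in the orthogonal directions is at most $0.1g_j$. So $\Sigma\cap4B_j$ is a $\frac19$-Lipschitz graph through the centre, and its part over a $d$-ball of radius $\rho_j/4$ lies in $\frac12B_j$. Consequently, for $|e|\le5$,
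$$c\int_{\Sigma_\eta}g^e\le\sum_j\rho_j^dg_j^e\le C\int_{\Sigma\setminus S}g^e.\tag{13}$$
Integrating along the fixed direction gives
$$|3B_j\cap\{\Delta\le t\}|\le C\rho_j^dt/g_j\qquad(t>0),\tag{14}$$
and also $|B_j\cap\{\Delta\le t\}|\ge c\rho_j^dt/g_j$ for small $t$. Thus (B2) implies $\sum_j\rho_j^d/g_j\le CW$. Letting $\eta\downarrow0$ in (13) shows $I\le CW$.

*Upper bound.* Fix a perturbation, and take $\eta$ so small that every $E_N$ vanishes within distance $2\eta$ of $S$. For large $N$, the function $Q_N$ satisfies (B1). On $4B_j$ it has the same two best inputs as $Q$, their Taylor remainders are at most $|v|^\beta$, and the gradient of their difference $D_N$ is within $g_j/5$ of $\nabla D$ at the centre. Hence (14) holds for $Q_N$.

Outside the balls $3B_j$ and the open $2\eta$-neighbourhood of $S$, the functions $\Gamma_N$ are bounded below by a positive constant for large $N$. Indeed, they converge uniformly to $\Gamma$, which is continuous, tends to infinity at infinity, and vanishes only on $\Sigma$. Using these facts for one fixed $\eta$ shows that $Q_N$ satisfies (B2) for large $N$, with a constant $W'$ that depends neither on $N$ nor on later choices of $\eta$.

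We bound the functional $\Psi_N$ of $Q_N$ in three parts. Below, "small $\varepsilon$" means below a threshold that may depend on $\eta$ but not on $N$. For small $\varepsilon$, the set $\{\Gamma_N\le b\varepsilon\}$ lies in the union of the balls $3B_j$ and the neighbourhood of $S$.

First let $x\in3B_j$. For small $\varepsilon$ we have $\varepsilon/g_j\le r\le\rho_j$, because $\beta>1$. If $|v|\le r$ and $|\nabla D_N(x)\cdot v|\le\varepsilon$, then expanding the two best action values gives
$$V_N(x\pm v)\ge V_N(x)\pm\nabla Q_N(x,u_1)\cdot v-2\varepsilon,$$
where $u_1$ is one of the two best inputs. By Lemma 8(a), $v\in10R_\varepsilon(x)$. Hence $|R_\varepsilon(x)|\ge cr^d\varepsilon/g_j$. By (14) and (2), the small tolerances on $3B_j$ contribute at most
$$C\rho_j^d\sum_k\min\{\varepsilon_k^2/g_j,\ \tau\varepsilon_k^{-d/\beta}\}\le C\rho_j^dg_j^{-1/(1+s)}\tau^\theta.$$
By (13), the sum over $j$ is at most $CI\tau^\theta$.

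Second, consider the part of $\{\Gamma_N\le b\varepsilon\}$ within $2\eta$ of $S$. The folding map sends it into $\{\Delta\le2b\varepsilon,\ \operatorname{dist}(\cdot,S)\le2\eta\}$. By (B4), its volume is at most $w_\eta\varepsilon$ for small $\varepsilon$, where $w_\eta>0$ can be chosen to tend to zero with $\eta$. By Cauchy–Schwarz, the second bound of Lemma 2, and (2), it contributes at most
$$C\sum_k\min\{w_\eta\varepsilon_k^2,\ \tau(w_\eta W')^{1/2}\varepsilon_k^{-d/\beta}\}\le Cw_\eta^{1-\theta/2}W'^{\,\theta/2}\tau^\theta.$$
Since $I>0$, we can fix $\eta$ so that this is at most $I\tau^\theta$.

Third, the finitely many remaining tolerances contribute $O(\tau)$ by Lemma 2, uniformly in $N$.

Thus there is $\tau_0>0$ with $\Psi_N(\tau)\le CI\tau^\theta$ for all $\tau\le\tau_0$ and all large $N$. The runs at prices above $\tau_0$ use $O(1)$ queries, since $\Psi_N(\tau)\le CW'\tau^\theta$. The runs down to price $2^{-j}$ therefore use at most $O(1)+j+CI2^{j(1-\theta)}$ queries. The last completed index $j$ tends to infinity with $N$, and for large $N$ it satisfies $N\le CI2^{j(1-\theta)}$. Proposition 3 gives
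$$L\le CI2^{-j\theta}\le CI^{1+s}N^{-s}.$$

*Lower bound.* By (13), we can choose $\eta$ so that $I_\eta=\sum_j\rho_j^dg_j^{-1/(1+s)}\ge cI$. Let $n_j$ be integers that tend to infinity with $N$. On $\Sigma\cap\frac12B_j$, choose $n_j$ centres of disjoint open balls in $B_j$ of radius $r_j=c\rho_jn_j^{-1/d}$.

Fix a smooth function $\varphi_1$ that is supported in the open unit ball and equals one on $\frac12\mathbb B$. At each centre $\xi$, add
$$\pm c_1r_j^\beta\,\varphi_1\big((x-\xi)/r_j\big)$$
to one of the two best action values, with independent uniform signs. The supports are disjoint, so the gradient of the sum is $(\beta-1)$-Hölder with constant $Cc_1$. Its $C^1$ norm tends to zero because $\beta>1$. For small $c_1=c_1(n)$, every sequence of sign choices is therefore a perturbation.

For large $N$, the set where $|x-\xi|\le r_j/2$ and $|D(x)|\le c_1r_j^\beta/2$ has volume at least $cr_j^{d+\beta}/g_j$. On this set every input has advantage at least $c_1r_j^\beta/2$ under one of the two signs. So Lemma 10 applies, and each small ball in $B_j$ has weight
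$$l\ge c\,r_j^{d+2\beta}/g_j\ge c\,\rho_j^{d(1+s)}g_j^{-1}n_j^{-1-s}.\tag{15}$$
Take $n_j=\lceil2N\rho_j^dg_j^{-1/(1+s)}/I_\eta\rceil$. For large $N$, every weight is at least $c(I_\eta/N)^{1+s}$. There are at least $2N$ small balls, so at least $N$ of them receive no query. The loss averaged over the signs is thus at least $cI^{1+s}N^{-s}$. Choosing the worst signs for each $N$ gives the required perturbation. ∎

*Proof of Corollary 5.* All the integrals are finite, because $I<\infty$ and $g$ is bounded above and away from zero. Choose $\eta$ so that $\Sigma_\eta$ carries at least half of $\int g^{-1-as}$. Repeat the last construction with $n_j=\lceil4N\mu_a(B_j)\rceil$. For large $N$, at least $n_j/2$ of the small balls in $B_j$ receive no query, and $n_j\le CN\rho_j^dg_j^a/\int g^a$. Lemma 10, (15) and (13) give
$$\mathbb EL\ge c\sum_j\rho_j^{d(1+s)}g_j^{-1}n_j^{-s}\ge cN^{-s}\Big(\int g^a\Big)^s\int g^{-1-as}.$$
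The comparison with $I^{1+s}$ is Hölder's inequality applied to
$$g^{-1/(1+s)}=(g^{-1-as})^{1/(1+s)}\,(g^a)^{s/(1+s)}.$$
Equality holds exactly when $g^{1+a(1+s)}$ is constant. ∎
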